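\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{o_P(1)}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
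\DeclareMathOperator{\rank}{rank}

\title{Optimal Solver Accuracy in Neural ODEs:\\ The Cost of a Kink in the Activation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Neural Ordinary Differential Equation (ODE) is evaluated and differentiated by a numerical solver, and in a wide network the cost lies in products with the weight matrix. For Gaussian weights and smooth activations, Gao, Sun, Liu and Gao bound the error of $L$ Euler steps by $O(1/L)$, uniformly in the width. We determine how far this rate can be improved by any solver. Suppose the activation is smooth except for a jump in its $r$-th derivative at the origin. As the width tends to infinity, the best error in the terminal state that can be reached with $L$ adaptive products is $\Theta(L^{-(2r+3/2)})$. The best error in the gradient is $\Theta(L^{-(2r+1/2)})$ if $r\ge2$, and $\Theta(L^{-7/4})$ if $r=1$. The exponents are thus $11/2$ and $9/2$ for ELU, and $7/2$ and $7/4$ for ReLU. With ReLU, an accurate gradient costs the square of the number of products needed for an equally accurate forward pass. The lower bounds hold with probability tending to one for all randomized adaptive algorithms, and an explicit Galerkin scheme attains them up to constants.
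\end{abstract}

\section{Introduction}
Neural ODEs \citep{chen2018neural} define the hidden state of a network by a differential equation, so neither the state nor the gradient is available exactly. In the overparameterized regime, the accuracy of the solver must not deteriorate as the network is widened. \citet{gao2025global} study this requirement for a weight-tied Neural ODE with Gaussian initialization. They bound the error of $L$ Euler steps by $C/L$ with $C$ independent of the width, for the state when the activation $\phi$ is Lipschitz, and for the gradient when $\phi'$ is Lipschitz too (their Proposition~2). These estimates support their construction of the neural tangent kernel and their global convergence theorem. They also report that, with ReLU, the measured gradient error stops decreasing as $L$ grows.

It is natural to ask how much a better solver could gain. At a fixed width $n$ there is no limit, since $n$ matrix--vector products reveal the whole weight matrix. One can also locate the times at which a neuron crosses a kink of $\phi$, and use a method of high order between them. Neither approach is uniform in the width: in a wide network, every time step contains crossings.

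Existing lower bounds do not settle the question. The complexity theory of initial value problems \citep{kacewicz1984,heinrich2013} selects a worst vector field from a large smoothness class, whereas here the field is a specific random network with a known nonlinearity. Lower bounds on matrix--vector products \citep{simchowitz2018,braverman2020,derezinski2026} use the appropriate cost model, but they concern problems of linear algebra, in which no activation appears.

In this paper, we find the optimal width-uniform rates for the standard activations that have a single kink. The rates depend only on the order $r$ of the first derivative that jumps:
\begin{center}
\begin{tabular}{l|cc}
Activation & State error & Gradient error\\ \hline
$r=1$ (ReLU, leaky ReLU, SELU) & $\Theta(L^{-7/2})$ & $\Theta(L^{-7/4})$\\
$r=2$ (ELU, softsign) & $\Theta(L^{-11/2})$ & $\Theta(L^{-9/2})$\\
any $r\ge2$ & $\Theta(L^{-(2r+3/2)})$ & $\Theta(L^{-(2r+1/2)})$
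\end{tabular}
\end{center}
To our knowledge, these are the first lower bounds for this model that apply to every solver. The argument has three parts.
\begin{enumerate}
\item We identify the exact time regularity of the infinite-width dynamics. The crossings of the kink make the $(r+1)$-th time derivative of the activations a white noise, up to a compact perturbation of its covariance.
\item We show that a Galerkin scheme is superconvergent despite this roughness, and attains the rates above. In particular, ReLU gradients can be computed to any accuracy at a cost, counted in products, that does not grow with the width.
\item We prove matching lower bounds. Whatever a solver computes between its $L$ products, in the wide limit it learns at most $L+1$ linear functionals of the Gaussian trajectory of a typical neuron. The remaining error is controlled by the singular values of an explicit operator.
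\end{enumerate}

\section{Preliminaries}\label{sec:prelim}
\subsection{Neural ODEs}
We use the model of \citet{gao2025global}. Fix a horizon $T>0$ and a nonzero input $x\in\R^d$. The parameters $\theta=(U,W,v)\in\R^{n\times d}\times\R^{n\times n}\times\R^n$ have independent standard Gaussian entries. With $A=W/\sqrt n$, the network is
\begin{align}\label{eq:forward}
h_0=\sigma_uUx/\sqrt d,\qquad \dot h_t=A\phi(h_t),\qquad f=v^\top\phi(h_T)/\sqrt n .
\end{align}
We have set their variance parameters $\sigma_w$ and $\sigma_v$ to one. Other values only rescale time and the blocks of the gradient. The entries of $h_0$ have standard deviation $s_0=\sigma_u\norm{x}_2/\sqrt d>0$. The adjoint state, multiplied by $\sqrt n$, solves
\begin{align}\label{eq:backward}
\lambda_t=\phi'(h_T)\odot v+\int_t^T\phi'(h_s)\odot A^\top\lambda_s\,ds,
\end{align}
and the gradient is\footnote{This remains valid when $\phi'$ jumps at $0$. The flow is bi-Lipschitz, so each $h_t$ has a density. Almost surely, therefore, no coordinate vanishes at time $T$ or on a set of times of positive measure, and one may differentiate under the integral.}
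\begin{align}\label{eq:gradient}
\nabla_vf=\frac{\phi(h_T)}{\sqrt n},\qquad
\nabla_Wf=\frac1n\int_0^T\lambda_t\phi(h_t)^\top dt,\qquad
\nabla_Uf=\frac{\sigma_u}{\sqrt{dn}}\lambda_0x^\top .
\end{align}
We measure gradients in the Euclidean norm $\norm{\cdot}_2$. We measure hidden vectors in the norm $\norm{\cdot}_n$ of the inner product $\inn{y}{y'}_n=y^\top y'/n$. The following assumption is in force throughout.

\begin{assumption}[Kink of order $r\ge1$]\label{ass:kink}
The activation $\phi$ belongs to $C^{r-1}(\R)$. Its restrictions to $(-\infty,0]$ and $[0,\infty)$ are $C^{r+1}$, with bounded derivatives of orders $1,\dots,r+1$. The jump $J=\phi^{(r)}(0+)-\phi^{(r)}(0-)$ is nonzero.
\end{assumption}
Thus $\phi^{(r)}=J\one_{(0,\infty)}+\ell$ with $\ell$ bounded and Lipschitz. For $r\ge2$, both $\phi$ and $\phi'$ are Lipschitz, as \citet{gao2025global} require. We define the exponents
\begin{align*}
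\alpha=2r+\tfrac32,\qquad
\gamma=\begin{cases}7/4,&r=1,\\ 2r+\tfrac12,&r\ge2.\end{cases}
\end{align*}
Constants $c,C>0$ depend only on $\phi$, $T$ and $s_0$. We write $\op$ for a scalar, or a vector measured in $\norm{\cdot}_n$, that tends to zero in probability as $n\to\infty$ with all other parameters fixed.

\subsection{Solvers}
\begin{definition}
An \emph{$L$-query solver} is a sequence of measurable algorithms, one for each width $n$. Each receives $x$, $U$, $v$ and an independent random seed. It then requests at most $L$ products, each of the form $Ay$ or $A^\top y$, and returns an output. The queries and the output may depend arbitrarily on everything received so far.
\end{definition}
One evaluation of the vector field costs one query, and so does one vector--Jacobian product at a known state. The definition therefore covers Runge--Kutta and multistep methods, adaptive step sizes, event location and learned solvers. It covers both discretize-then-optimize and optimize-then-discretize gradients. Euler's method with $L$ steps and backpropagation uses $2L$ queries.

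\section{Time Regularity of Wide Neural ODEs}\label{sec:regularity}
The difficulty of solving an ODE depends on the regularity of its solution. In this section, we represent the infinite-width network by curves in a Hilbert space and find their exact regularity.

\subsection{Infinite-Width Limit}
Take a probability space generated by two independent sequences of independent standard Gaussian variables. Let $\cH$ be its $L^2$ space, with norm $\norm{\cdot}$, and let $\cG,\cG'\subset\cH$ be the closed linear spans of the two sequences. Choose $u_0\in\cG$ of norm $s_0$ and $V\in\cG'$ of norm one. Since $\cH$ is separable, we can fix linear isometries
\begin{align*}
\cA:\cH\to\cG\cap u_0^\perp,\qquad \cB:\cH\to\cG'\cap V^\perp .
\end{align*}
They play the roles of $A$ and $A^\top$. The counterparts of \eqref{eq:forward} and \eqref{eq:backward} are
\begin{align}\label{eq:limit}
u_t=u_0+\cA\int_0^t\phi(u_s)\,ds,\qquad
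\Lambda_t=\phi'(u_T)V+\int_t^T\phi'(u_s)\zeta_s\,ds,\qquad \zeta_t=\cB\Lambda_t .
\end{align}
These equations are globally Lipschitz in $\cH$, so they have unique solutions. The processes $u$ and $\zeta$ are centered, Gaussian and independent.

A \emph{program} is a finite computation in two stages, whose description does not depend on $n$. The first stage forms products $Ay$, where $y$ is a coordinatewise function of $h_0$ and earlier products. The second stage forms products $A^\top y$, where $y$ is coordinatewise linear in $v$ and earlier second-stage products, with coefficients that are functions of the first-stage vectors. A \emph{program vector} is a coordinatewise function of all these vectors. Every function involved must be Borel and polynomially bounded. The \emph{limit} of a program vector is obtained by substituting $(u_0,V,\cA,\cB)$ for $(h_0,v,A,A^\top)$.

\begin{proposition}\label{prop:limit}
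Assign the limits $u_t$, $\phi(u_t)$ and $\Lambda_t$ to the vectors $h_t$, $\phi(h_t)$ and $\lambda_t$. If $y,y'$ are among these vectors or are program vectors, with limits $Y,Y'$, then $\inn{y}{y'}_n=\E YY'+\op$.
\end{proposition}
The proof, in Appendix~\ref{app:limit}, exchanges depth and width as in \citet{gao2025global}, with an extra step for discontinuous $\phi'$.

\subsection{Crossings as White Noise}
For $q\ge1$, let $k^q_t(s)=\one_{s\le t}(t-s)^{q-1}/(q-1)!$.
\begin{definition}\label{def:order}
A curve $X:[0,T]\to\cH$ has \emph{order $q$} if $X_t=\pi_t+Nk_t^q$, where $\pi$ is an $\cH$-valued polynomial of degree less than $q$, the operator $N:L^2[0,T]\to\cH$ is bounded, and $N^*N$ is the sum of an invertible operator and a compact operator.
\end{definition}
The basic example is the $q$-fold integral of white noise, for which $N^*N$ is the identity. An individual neuron is smooth between finitely many crossings. However, crossings at different times are so weakly correlated that the population behaves like this example.

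\begin{proposition}\label{prop:order}
The curve $\phi'(u)$ has order $r$. The curves $\phi(u)$, $\Lambda$ and $\zeta$ have order $r+1$. The curve $u$ has order $r+2$.
\end{proposition}

Divide $[0,T]$ into cells of equal length $\delta$. Let $\Pi$ be the orthogonal projection of $L^2[0,T]$ onto the functions that are polynomials of degree at most $r+1$ on each cell. It acts on vector-valued curves, and it is bounded in the supremum norm uniformly in $\delta$. For a tensor $Z$, let $\tau_L(Z)$ be its Hilbert--Schmidt distance from the tensors of rank at most $L$.

\begin{lemma}\label{lem:order}
If $X$ and $Y$ have orders $q\le r+2$ and $q'$, then for all $L\ge1$
\begin{align*}
\sup_t\norm{X_t-(\Pi X)_t}\le C\delta^{q-1/2},\qquad
\tau_L\Big(\int_0^TX_t\otimes Y_t\,dt\Big)\ge cL^{-(q+q'-1/2)},
\end{align*}
with constants that depend on the two curves.
\end{lemma}
Both results are proved in Appendix~\ref{app:regularity}. They account for two of our exponents: the pair $(\phi'(u),u)$ gives $2r+3/2$, and the pair $(\phi'(u),\Lambda)$ gives $2r+1/2$.

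\section{A Superconvergent Solver for Neural ODEs and Their Gradients}\label{sec:upper}
We use the iterated Galerkin method \citep{sloan1976} for the integral form of the equations. Write $\cI g(t)=\int_0^tg_s\,ds$ and $\cI^*g(t)=\int_t^Tg_s\,ds$. The solver builds piecewise polynomial approximations $p$ of $h$ and $z$ of $A^\top\lambda$.

\paragraph{Forward sweep.} Visit the cells from left to right. On the current cell, start from $p=0$ and apply the update
\begin{align}\label{eq:sweep1}
p\leftarrow h_0+A\,\Pi\cI\phi(p)
\end{align}
$2r+2$ times, leaving earlier cells unchanged. At the end, set $\hat h=h_0+A\int_0^T\phi(p_t)\,dt$.

\paragraph{Backward sweep.} Visit the cells from right to left. On the current cell, start from $z=0$ and apply the update
\begin{align}\label{eq:sweep2}
z\leftarrow A^\top\Pi\hat\lambda,\qquad\text{where}\quad \hat\lambda=\phi'(\hat h)\odot v+\cI^*(\phi'(p)\odot z),
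\end{align}
$2r+2$ times. With $\hat\lambda$ computed from the final $z$, return $\hat h$ and
\begin{align*}
\widehat{\nabla f}=\Big(\frac{\phi(\hat h)}{\sqrt n},\ \ \frac1n\int_0^T(\Pi\hat\lambda)_t\,\phi(p_t)^\top dt,\ \ \frac{\sigma_u}{\sqrt{dn}}\hat\lambda_0x^\top\Big).
\end{align*}
Each update costs $r+2$ queries, one per polynomial coefficient, so the total is $O(1/\delta)$. The time integrals are taken one coordinate at a time and need no queries. For ReLU they are explicit, because each coordinate of $p$ is piecewise quadratic.

\begin{theorem}\label{thm:upper}
For every $L\ge1$ there is an $L$-query solver such that, with probability tending to one as $n\to\infty$,
\begin{align*}
\norm{\hat h-h_T}_n\le CL^{-\alpha},\qquad \norm{\widehat{\nabla f}-\nabla_\theta f}_2\le CL^{-\gamma}.
\end{align*}
\end{theorem}
The proof is in Appendix~\ref{app:upper}. Along the trajectory, the error of $p$ is $O(\delta^{r+3/2})$. This error oscillates, and integrating it against $\phi'(h_t)$ gains a further factor $\delta^r$ at the terminal time.

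\section{Lower Bound Analysis for Neural ODEs}\label{sec:lower}
A general solver need not be a program. It may examine single neurons, mix coordinates, or alternate between $A$ and $A^\top$. We compare it with an observer of the limit process who sees finitely many Gaussian variables. Since $u_T=u_0+\cA F$ with $F=\int_0^T\phi(u_t)\,dt$, the relevant quantity is
\begin{align*}
\Delta_L=\inf\big\{\norm{F-\E[F\mid H]}:\ H\subset\cG\text{ a subspace},\ \dim H\le L\big\}.
\end{align*}

\begin{proposition}\label{prop:delta}
For every $L\ge1$, we have $\Delta_L\ge cL^{-\alpha}$.
\end{proposition}

\begin{proposition}\label{prop:reduction}
The output $\hat y\in\R^n$ of any $L$-query solver satisfies
\begin{enumerate}
\item $\norm{\hat y-h_T}_n\ge\Delta_{L+1}-\op$;
\item $\norm{\hat y-\lambda_T}_n\ge c\,\Delta_{L+1}^{1/2}-\op$, if $r=1$;
\item $\norm{\hat y-\lambda_0}_n\ge\tau_L\big(\int_0^T\Lambda_t\otimes\phi'(u_t)\,dt\big)-\op$.
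\end{enumerate}
\end{proposition}
The second part explains the exponent $7/4$. If the terminal state is uncertain at scale $\epsilon$, then a fraction of order $\epsilon$ of its signs is unknown. When $\phi'$ jumps, each wrong sign causes an error of order one in a coordinate of $\lambda_T$. Combining these statements gives our main result. The proofs are in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
For every $L\ge1$ and every $L$-query solver with outputs $\hat h$ and $\widehat{\nabla f}$, with probability tending to one as $n\to\infty$,
\begin{align*}
\norm{\hat h-h_T}_n\ge cL^{-\alpha},\qquad \norm{\widehat{\nabla f}-\nabla_\theta f}_2\ge cL^{-\gamma}.
\end{align*}
\end{theorem}

\begin{corollary}\label{cor:cost}
As $\epsilon\to0$, the least number of queries with which a solver reaches error $\epsilon$ with probability tending to one is $\Theta(\epsilon^{-1/\alpha})$ for the terminal state and $\Theta(\epsilon^{-1/\gamma})$ for the gradient. For ReLU, these costs are $\Theta(\epsilon^{-2/7})$ and $\Theta(\epsilon^{-4/7})$.
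\end{corollary}

\begin{remark}
Backpropagation costs a constant multiple of a forward computation \citep{baur1983}, but it differentiates the discretized network. Corollary~\ref{cor:cost} shows that no such principle holds for the continuous network at equal accuracy. For ReLU the gap is exactly quadratic.
\end{remark}

\section{Conclusions}
We determined how accurately a wide Neural ODE and its gradient can be computed from $L$ products with the weight matrix. For ELU, which meets the smoothness hypotheses of \citet{gao2025global}, their gradient rate $L^{-1}$ improves to $L^{-9/2}$ and no further. For ReLU, which does not meet them, the optimal rate is $L^{-7/4}$. The results are theoretical and concern Gaussian initialization, with $n\to\infty$ at fixed $L$. We have not quantified the width at which they take effect, and we make no claim about trained weights.

\appendix
\section{Useful Mathematical Results}\label{app:tools}
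\begin{theorem}[Master theorem; {\citealp[Theorem 7.2]{yang2020}}]\label{thm:master}
If $y$ is a program vector with limit $Y$, then $\frac1n\sum_iy_i\to\E Y$ almost surely.
\end{theorem}
Our programs are BP-like in Yang's terminology: $v$ is centered and independent, the first stage does not use it, and the second stage is odd in it. His limit rules make the products with $A$ and with $A^\top$ two independent centered Gaussian families, independent of the initial vectors, whose covariances are the second moments of their inputs. The isometries $\cA$ and $\cB$ realize these rules.

\begin{lemma}[Gaussian conditioning; \citealp{bolthausen2014,bayati2011}]\label{lem:conditioning}
Let $\cF$ be the $\sigma$-algebra generated by the input, seed and answers of a solver. Let $P$ and $Q$ be the orthogonal projections onto the spans of the vectors that it multiplied by $A$ and by $A^\top$, respectively. On an extension of the probability space,
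\begin{align*}
A=B+Q^\perp GP^\perp,\qquad B=AP+QAP^\perp,
\end{align*}
where $B$ is $\cF$-measurable, and $G$ has the law of $A$ and is independent of $\cF$.
\end{lemma}

\begin{theorem}[Weighted Rice formula; {\citealp[Theorem 6.4]{azais2009}}]\label{thm:rice}
Let $O\subset\R^k$ be open and let $Z:O\to\R^k$ be a Gaussian field with $C^1$ paths. Assume that each $Z(t)$ has a density $p_t$, and that almost surely $\det Z'\ne0$ at every zero of $Z$. Let $Y$ be a continuous finite-dimensional field that is jointly Gaussian with $Z$. For continuous $\Theta\ge0$ and Borel $a\ge0$,
\begin{align*}
\E\sum_{t:Z(t)=0}a(t)\Theta(Y_t)=\int_Oa(t)\,\E\big[|\det Z'(t)|\,\Theta(Y_t)\mid Z(t)=0\big]\,p_t(0)\,dt .
\end{align*}
\end{theorem}
The cited statement has bounded weights and compact sets, and this form follows by monotone convergence. We also use Bulinskaya's lemma from the same book: a real process on an interval with $C^1$ paths and uniformly bounded marginal densities has only simple zeros, almost surely.

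Finally, the event $\mathcal E_n=\{\norm{A}_{\rm op}\le3,\ \norm{h_0}_n\le2s_0,\ \norm{v}_n\le2\}$ has probability tending to one. Deterministic estimates at finite width are made on this event.

\section{Infinite-Width Limit of Neural ODEs}\label{app:limit}
We first record Taylor estimates that allow for the jump. Put $\omega_i=1$ for $1\le i<r$ and $\omega_r=1/2$.

\begin{lemma}\label{lem:taylor}
Let $1\le i\le r$, and let $a,b\in\cG$ satisfy $\max(\norm a,\norm b)\ge s_0$. Then
\begin{align*}
\norm{\phi^{(i)}(b)-\phi^{(i)}(a)}&\le C\norm{b-a}^{\omega_i},\\
\norm{\phi^{(i-1)}(b)-\phi^{(i-1)}(a)-\phi^{(i)}(a)(b-a)}&\le C\norm{b-a}^{1+\omega_i}.
\end{align*}
\end{lemma}
\begin{proof}
For $i<r$, use that $\phi^{(i)}$ is Lipschitz and $b-a$ is Gaussian. For $i=r$, boundedness of $\phi^{(r)}$ lets us assume $\norm{b-a}\le s_0/2$. The oscillation of $\phi^{(r)}$ between $a$ and $b$ is at most $C|b-a|+|J|\one_{ab\le0}$. Write $a$ and $b$ as linear functions of a standard Gaussian vector in the plane. The event $ab\le0$ depends only on the direction of that vector. Its probability is the angle between $a$ and $b$ divided by $\pi$, which is at most $C\norm{b-a}$. Moreover, $|b-a|$ is at most $\norm{b-a}$ times the length of the vector, and the length is independent of the direction. Both bounds follow.
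\end{proof}

For an integer $K$ and $\kappa=T/K$, define the Euler program
\begin{align}\label{eq:euler}
h^k=h^{k-1}+\kappa A\phi(h^{k-1}),\qquad
\lambda^{k-1}=\lambda^k+\kappa\,\phi'(h^{k-1})\odot A^\top\lambda^k,
\end{align}
with $h^0=h_0$ and $\lambda^K=\phi'(h^K)\odot v$. Denote the limits by $u^k$ and $\Lambda^k$. Since $\cA$ maps into $u_0^\perp$, we have $\norm{u^k}\ge s_0$ and $\norm{u_t}\ge s_0$.

\begin{lemma}\label{lem:euler}
If $|t-k\kappa|\le\kappa$, then
\begin{align*}
\norm{h^k-h_t}_n+\norm{u^k-u_t}\le CK^{-1}\ \text{ on }\mathcal E_n,\qquad
\norm{\lambda^k-\lambda_t}_n+\norm{\Lambda^k-\Lambda_t}\le CK^{-1/3}+\op .
\end{align*}
\end{lemma}
\begin{proof}
The first bound is the usual Euler estimate for a Lipschitz vector field. The bound for $\Lambda$ then follows from Lemma~\ref{lem:taylor} and Gronwall's inequality.

For $\lambda$, note that $|\phi'(a)-\phi'(b)|\le C|a-b|/\epsilon+C\one_{|b|\le\epsilon}$ for real $a,b$ and $0<\epsilon\le1$. Take $\epsilon=K^{-2/3}$ and apply Theorem~\ref{thm:master} to the indicator. Uniformly over $|t-k\kappa|\le\kappa$, this gives
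\begin{align*}
\norm{\phi'(h_t)-\phi'(h^k)}_n\le CK^{-1/3}+\op .
\end{align*}
Write $\lambda_t=M_tv$ and $\lambda^k=M^kv$. These matrices are independent of $v$ and have operator norm at most $C$ when $\norm A_{\rm op}\le3$. Gronwall's inequality in the Frobenius norm, together with $\norm{\mathrm{diag}(y)M}_F\le\norm y_2\norm M_{\rm op}$, gives $n^{-1/2}\norm{M_t-M^k}_F\le CK^{-1/3}+\op$. By Chebyshev's inequality in $v$, we have $\norm{(M_t-M^k)v}_n^2=n^{-1}\norm{M_t-M^k}_F^2+\op$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
Two programs can be merged into one, so for program vectors the claim is Theorem~\ref{thm:master}. Replace the other vectors by their Euler approximations, let $n\to\infty$, and then let $K\to\infty$.
\end{proof}

\section{Time Regularity of the Limit}\label{app:regularity}
\subsection{Smoothness and Nondegeneracy}
\begin{lemma}\label{lem:smooth}
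The curves $u$ and $\zeta$ are $C^{r+1}$ and $C^r$ in $\cH$, and they have versions with sample paths of these classes. The curves $\phi(u)$ and $\Lambda$ are $C^r$ in $\cH$. Moreover,
\begin{align*}
\norm{\zeta_t}\ge c,\qquad \Var(\dot u_t\mid u_t)\ge c,\qquad \det\mathrm{Cov}(u_t,u_s)\ge c|t-s|^2 .
\end{align*}
\end{lemma}
\begin{proof}
A Gaussian curve that is $C^j$ in $\cH$ is $C^j$ in every $L^p$ with $p<\infty$. The functions $\phi',\dots,\phi^{(r)}$ are bounded and almost surely continuous at $u_t$. By dominated convergence, the chain rule therefore holds in $L^p$ up to order $r$. So if $u$ is $C^j$ with $j\le r$, then $\phi(u)$ is $C^j$, and $u$ is $C^{j+1}$ by \eqref{eq:limit}. Hence $u$ is $C^{r+1}$, $\phi(u)$ is $C^r$, and $\phi'(u)$ is $C^{r-1}$. The same induction, applied to $\dot\Lambda=-\phi'(u)\zeta$, shows that $\Lambda$ and $\zeta$ are $C^r$. By the chain rule and Lemma~\ref{lem:taylor}, the Gaussian curves $u^{(r+1)}$ and $\zeta^{(r)}$ are H\"older continuous in $\cH$. Kolmogorov's criterion gives continuous versions of them, which we integrate.

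The variable $V$ is centered and independent of $(u,\zeta)$, so the two terms of $\Lambda_t$ in \eqref{eq:limit} are orthogonal. Thus $\norm{\zeta_t}\ge\norm{\phi'(u_T)}>0$.

We next show that $t\mapsto u_t$ is injective. Suppose $u_{t_1}=u_{t_2}$ with $t_1<t_2$. Then $\int_{t_1}^{t_2}\phi(u_0+a_t)\,dt=0$ almost surely, where $a=u-u_0$ is independent of $u_0$. By Fubini's theorem and continuity, some $C^1$ path $a$ satisfies $\int\phi(y+z)\,\mu(dz)=0$ for all real $y$, where $\mu$ is the occupation measure of $a$ on $[t_1,t_2]$. Differentiating $r$ times gives, for almost every $y$,
\begin{align*}
J\,\mu\big((-y,\infty)\big)=-\int\ell(y+z)\,\mu(dz).
\end{align*}
The right side is Lipschitz in $y$, so $\mu$ has a density. Since $\ell'$ is bounded, the right side is then $C^1$, so the density is continuous. But the density vanishes outside the compact interval $a([t_1,t_2])$ and is at least $1/\max|\dot a|$ on it. This is a contradiction.

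We also have $\norm{\dot u_t}=\norm{\phi(u_t)}>0$. By compactness, $\norm{u_t-u_s}\ge c|t-s|$. Finally, if $b\in\cG$ is orthogonal to $u_0$, then $\det\mathrm{Cov}(u_t,b)\ge s_0^2\norm b^2$. Apply this with $b=\dot u_t$ and with $b=u_s-u_t$.
\end{proof}

\subsection{The Crossing Measure}
Call $X=\phi^{(i)}(u)\,w$ a \emph{multiplier of index} $q=r+1-i$ if either $0\le i\le r$ and $w\equiv1$, or $1\le i\le r$ and $w=\zeta$. By Bulinskaya's lemma, $u$ almost surely has finitely many zeros, all simple and all in $(0,T)$. The pathwise derivative $X^{(q-1)}$ is piecewise $C^1$, and its distributional derivative is
\begin{align*}
\nu=\sum_{\tau:u_\tau=0}j_\tau\delta_\tau+b_t\,dt,\qquad j_t=J\sgn(\dot u_t)\,\dot u_t^{\,q-1}w_t .
\end{align*}
Here $\delta_\tau$ is a point mass. By the chain rule, $b_t$ and $X_t,\dots,X_t^{(q-1)}$ have moments of every order, bounded uniformly in $t$.

\begin{lemma}\label{lem:crossing}
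A multiplier of index $q$ has order $q$. Moreover, every curve $G$ in $\cG\oplus\cG'$ with continuous sample paths satisfies $\norm{\int G\,d\nu}\le C\sup_t\norm{G_t}$.
\end{lemma}
\begin{proof}
We apply Theorem~\ref{thm:rice} to $u_t$, and to $(u_t,u_s)$ on $\{t\ne s\}$. Conditioning on $u_t=0$, or on $u_t=u_s=0$, keeps centered Gaussian variables centered and does not increase their variances. The density of $(u_t,u_s)$ is at most $C/|t-s|$ by Lemma~\ref{lem:smooth}. Since $u$ is $C^2$,
\begin{align*}
\Var(\dot u_t\mid u_t,u_s)\le\Big\|\dot u_t-\frac{u_s-u_t}{s-t}\Big\|^2\le C|t-s|^2 .
\end{align*}
H\"older's inequality therefore bounds the one-point and two-point Rice densities with weights $|j_tG_t|^2$ and $|j_tG_tj_sG_s|$ by $C\sup_t\norm{G_t}^2$. Expanding the square of $\sum_\tau j_\tau G_\tau$ proves the second claim for the atomic part of $\nu$. The other part is handled by H\"older's inequality directly.

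Without the factors $G$, the same computation gives, for bounded Borel $a:[0,T]\to\R$,
\begin{align*}
\E\Big(\sum_\tau j_\tau a(\tau)\Big)^2=\int\beta(t)a(t)^2dt+\iint\varkappa(t,s)a(t)a(s)\,dt\,ds .
\end{align*}
The kernel $\varkappa$ exists and is bounded, because the signed two-point measure is dominated by the one with weight $|j_tj_s|$. The diagonal term is
\begin{align*}
\beta(t)=\frac{J^2\norm{w_t}^2}{\sqrt{2\pi}\norm{u_t}}\,\E\big[|\dot u_t|^{2q-1}\mid u_t=0\big],
\end{align*}
and $c\le\beta\le C$ by Lemma~\ref{lem:smooth}. The map $a\mapsto\int a(t)b_t\,dt$ is Hilbert--Schmidt. Hence $Na=\int a\,d\nu$ extends to a bounded operator on $L^2[0,T]$, and $N^*N$ is multiplication by $\beta$ plus a compact operator. Taylor's formula gives $X_t=\sum_{l<q}X_0^{(l)}t^l/l!+Nk_t^q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:order}]
By Lemma~\ref{lem:crossing}, $\phi(u)$ has order $r+1$, while $\phi'(u)$ and $\phi'(u)\zeta$ have order $r$. An isometry preserves the order, and taking an antiderivative raises it by one. Now use \eqref{eq:limit}.
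\end{proof}

\subsection{Proof of Lemma~\ref{lem:order}}
Let $t$ range over a cell with left endpoint $t_0$. The function $k_t^q\one_{[0,t_0]}$ is a polynomial in $t$ of degree less than $q$, and $k_t^q\one_{(t_0,T]}$ has $L^2$ norm at most $\delta^{q-1/2}$. So on each cell $X$ is within $C\delta^{q-1/2}$ of a polynomial that $\Pi$ reproduces. This proves the first bound.

For the second, write $\equiv$ for equality up to a fixed operator of finite rank. Let $N,N'$ be the operators of Definition~\ref{def:order} for $X,Y$. The operator $a\mapsto\int a(t)X_t\,dt$ is $\equiv N(\cI^*)^q$, and likewise for $Y$. Viewing the tensor as an operator, we get
\begin{align*}
Z:=\int_0^TX_t\otimes Y_t\,dt\equiv N(\cI^*)^q\cI^{q'}N'^*.
\end{align*}
Since $N^*N$ and $N'^*N'$ are Fredholm, there are bounded operators $E,E'$ with $EN\equiv\mathrm{Id}\equiv E'N'$. Let $\mathcal D$ multiply the Fourier mode $e^{2\pi ikt/T}$ by $T/(2\pi ik)$ for $k\neq0$, and annihilate constants. Then $\cI\equiv\mathcal D\equiv-\cI^*$, so $EZE'^*\equiv\pm\mathcal D^{q+q'}$. The $k$-th singular value of $\mathcal D^{q+q'}$ is at least $ck^{-(q+q')}$. For a fixed $k_0$, the Eckart--Young theorem now gives
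\begin{align*}
\norm{E}_{\rm op}\norm{E'}_{\rm op}\,\tau_L(Z)\ge\tau_{L+k_0}(\mathcal D^{q+q'})\ge cL^{-(q+q'-1/2)} .\tag*{$\square$}
\end{align*}

\section{Error Analysis of the Galerkin Solver}\label{app:upper}
\subsection{Weak Norms}
To exploit oscillation, we measure a bounded measurable curve $g$ in $\cH$ by
\begin{align*}
[g]_j=\sup\Big\{\Big\|\int_0^Ta(t)g_t\,dt\Big\|:\ a\in C^\infty[0,T],\ \sum_{l\le j}\norm{a^{(l)}}_{L^1}\le1\Big\}.
\end{align*}
Then $[g]_0$ is the essential supremum of $\norm{g_t}$. Directly from the definition,
\begin{align}\label{eq:weak1}
[g]_{j+1}\le[g]_j,\qquad \Big\|\int_0^Tg_t\,dt\Big\|\le T[g]_j,\qquad [\cI g]_j+[\cI^*g]_j\le C[g]_{j+1}.
\end{align}
We have $\int a(g-\Pi g)=\int(a-\Pi a)(g-\Pi g)$ and $\norm{a-\Pi a}_{L^1}\le C\delta^j\norm{a^{(j)}}_{L^1}$ for $j\le r$. Therefore
\begin{align}\label{eq:weak2}
[g-\Pi g]_j\le C\delta^j[g-\Pi g]_0,\qquad 0\le j\le r .
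\end{align}

\begin{lemma}\label{lem:weak}
Let $0\le j\le r$.
\begin{enumerate}
\item If $X$ is a $C^j$ curve in $\cH$, then $\norm{\int_0^T g_t\otimes X_t\,dt}\le C\norm X_{C^j}[g]_j$.
\item If $g$ takes values in $\cG\oplus\cG'$ and $X$ is a multiplier of index $q\ge j$, then $[Xg]_j\le C[g]_j$.
\item Let $\cK g$ be one of $\cA\cI(\phi'(u)g)$, $\cB\cI^*(\phi'(u)g)$ and $-\cB\cI(\phi'(u)g)$. If $g=w+\cK g$ for bounded curves $g,w$ in $\cG\oplus\cG'$, then $[g]_j\le C[w]_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $j=0$, the first two parts follow from H\"older's inequality. For $j\ge1$, let $G=\cI^jg$. By \eqref{eq:weak1}, the quantities $\sup_t\norm{G_t}$ and $\norm{G^{(l)}_T}$ for $l<j$ are at most $C[g]_j$. Also $G^{(l)}_0=0$ for $l<j$. Integrating by parts $j$ times proves the first part.

For the second, integrate $\int aXg$ by parts $j$ times along each sample path. The boundary terms have norm at most $C[g]_j$ by H\"older's inequality, since $G$ is Gaussian and $a,\dots,a^{(j-1)}$ are bounded by $C$. What remains is a linear combination of the integrals $\int a^{(l)}X^{(j-l)}G$ for $0\le l\le j$. If $j-l<q$, H\"older's inequality applies again. Otherwise $l=0$ and $j=q$, and the integral is $\int aG\,d\nu$, which Lemma~\ref{lem:crossing} bounds.

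For the third, \eqref{eq:weak1} and the second part give $[\cK w]_{i-1}\le C[w]_i$ for $1\le i\le r$. By Gronwall's inequality, $(\mathrm{Id}-\cK)^{-1}$ is bounded for $[\cdot]_0$. Now use $g=\sum_{l<j}\cK^lw+(\mathrm{Id}-\cK)^{-1}\cK^jw$.
\end{proof}

\subsection{Forward Sweep}
The solver of Section~\ref{sec:upper} is a program. We analyze its limit, and keep the letters $p$ and $z$ for the limit curves, which lie in $\cG$ and $\cG'$. We assume that $\delta$ is small, and put
\begin{align*}
\hat u=u_0+\cA\cI\phi(p),\qquad g=u-p,\qquad \eta=\delta^{r+3/2}.
\end{align*}
Note that $\delta^r\eta=\delta^\alpha$. Also, $\eta^{1+\omega_1}$ equals $\delta^{15/4}$ if $r=1$ and $\delta^{2r+3}$ otherwise, so
\begin{align}\label{eq:remainder}
\eta^{1+\omega_1}=o(\delta^\alpha).
\end{align}

On each cell, the update \eqref{eq:sweep1} is a contraction with factor $C\delta$ in the supremum norm. Its iterates are bounded by $C(1+\int\norm{p_t}\,dt)$, where the integral runs over the earlier cells. The discrete Gronwall inequality gives $[p]_0\le C$. After $2r+2$ iterations, therefore,
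\begin{align}\label{eq:residual}
[p-\Pi\hat u]_0\le C\delta^{2r+2}.
\end{align}
The same reasoning applies to the backward sweep, with bounds proportional to the norm of its starting vector. It also applies to both sweeps at finite width, on $\mathcal E_n$.

\begin{lemma}\label{lem:forward}
We have $[g]_j\le C\delta^j\eta$ for $0\le j\le r$, and $[\phi(u)-\phi(p)]_r+\norm{u_T-\hat u_T}\le C\delta^\alpha$.
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:order} and Lemma~\ref{lem:order}, $[u-\Pi u]_0\le C\eta$. We have
\begin{align*}
g=(u-\Pi u)+\Pi\cA\cI\big(\phi(u)-\phi(p)\big)+(\Pi\hat u-p).
\end{align*}
So the supremum $a_k$ of $\norm{g_t}$ over the $k$-th cell satisfies $a_k\le C\eta+C\delta\sum_{i\le k}a_i$, which gives $[g]_0\le C\eta$. It follows that $[u-\hat u]_0\le C\eta$ and $[\hat u-\Pi\hat u]_0\le C\eta$. By \eqref{eq:weak2} and \eqref{eq:residual}, $[\hat u-p]_j\le C\delta^j\eta$.

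Write $\phi(u)-\phi(p)=\phi'(u)g+\rho$. Lemma~\ref{lem:taylor} and \eqref{eq:remainder} give $[\rho]_0\le C\delta^\alpha$. Since
\begin{align*}
g=(\hat u-p)+\cA\cI\rho+\cA\cI(\phi'(u)g),
\end{align*}
Lemma~\ref{lem:weak}(3) gives the bound on $[g]_j$. Lemma~\ref{lem:weak}(2) then bounds $[\phi(u)-\phi(p)]_r$. Finally, apply \eqref{eq:weak1} to $u_T-\hat u_T=\cA\int_0^T(\phi(u)-\phi(p))\,dt$.
\end{proof}

\subsection{Backward Sweep}
Define $(\tilde\eta,\varepsilon)=(\delta^{5/4},\delta^{15/8})$ if $r=1$, and $(\tilde\eta,\varepsilon)=(\delta^{r+1/2},\delta^{2r+1/2})$ if $r\ge2$. In both cases $\delta^r\tilde\eta\le\varepsilon$, $\tilde\eta^2\le\varepsilon$ and $\varepsilon\le\delta^\gamma$.

\begin{lemma}\label{lem:backward}
Start the backward sweep from $\hat\Lambda_T=\Lambda_T-e_*$, where $\norm{e_*}\le C\tilde\eta$, so that $\hat\Lambda=\hat\Lambda_T+\cI^*(\phi'(p)z)$. Then
\begin{align*}
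[\zeta-z]_0\le C\tilde\eta,\qquad [\zeta-z]_r+\norm{\Lambda_0-\hat\Lambda_0}\le C(\varepsilon+\norm{e_*}).
\end{align*}
The same holds for the sweep from left to right, in which $0$ and $T$ are exchanged and $-\cI$ replaces $\cI^*$.
\end{lemma}
\begin{proof}
Let $\tilde g=\zeta-z$ and $D=\phi'(u)-\phi'(p)$. The process $D$ is independent of $(\zeta,\tilde g)$. Lemmas~\ref{lem:taylor} and~\ref{lem:forward} give $[D]_0\le C\tilde\eta$, and Lemma~\ref{lem:order} gives $[\zeta-\Pi\zeta]_0\le C\tilde\eta$. We have
\begin{align}\label{eq:adjerr}
\Lambda-\hat\Lambda=e_*+\cI^*\big(D\zeta+\phi'(p)\tilde g\big)=e_*+\cI^*\big(D\zeta-D\tilde g+\phi'(u)\tilde g\big).
\end{align}
As in \eqref{eq:residual}, $[z-\Pi\cB\hat\Lambda]_0\le C\delta^{2r+2}$. Using the first form in \eqref{eq:adjerr}, the Gronwall argument of Lemma~\ref{lem:forward} yields $[\tilde g]_0+[\Lambda-\hat\Lambda]_0\le C\tilde\eta$. By \eqref{eq:weak2} and independence,
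\begin{align*}
[\cB\hat\Lambda-z]_r\le C\delta^r\tilde\eta\le C\varepsilon,\qquad [D\tilde g]_0\le C\tilde\eta^2\le C\varepsilon .
\end{align*}

We claim that $[D\zeta]_r\le C\varepsilon$. Suppose first that $r\ge2$. Lemma~\ref{lem:taylor} gives $[D-\phi''(u)g]_0\le C\eta^{1+\omega_2}$. This is $C\delta^{21/4}$ if $r=2$ and $C\delta^{2r+3}$ if $r\ge3$, so it is at most $C\varepsilon$. Since $\phi''(u)\zeta$ is a multiplier of index $r-1$,
\begin{align*}
[\phi''(u)\zeta g]_r\le C[g]_{r-1}\le C\delta^{r-1}\eta=C\varepsilon .
\end{align*}
Now suppose $r=1$. The test functions for $[\cdot]_1$ are uniformly bounded, so independence gives $[D\zeta]_1\le C\norm{\int_0^T|D_t|\,dt}$. We have
\begin{align*}
|D_t|\le C|g_t|+C\one_{|g_t|>\delta^2}+C\one_{|u_t|\le\delta^2}.
\end{align*}
The first two terms have norm $O(\delta^{5/2})$, because $g_t$ is Gaussian with norm $O(\delta^{5/2})$. For the third, Lemma~\ref{lem:smooth} gives
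\begin{align*}
\E\Big(\int_0^T\one_{|u_t|\le\delta^2}\,dt\Big)^2\le\iint\min\Big(1,\frac{C\delta^4}{|t-s|}\Big)dt\,ds\le C\delta^4\log\frac1\delta\le C\varepsilon^2 .
\end{align*}
This proves the claim.

Substitute the second form in \eqref{eq:adjerr} into $\tilde g=(\cB\hat\Lambda-z)+\cB(\Lambda-\hat\Lambda)$. We obtain $\tilde g=w+\cB\cI^*(\phi'(u)\tilde g)$ with $[w]_r\le C(\varepsilon+\norm{e_*})$, so Lemma~\ref{lem:weak}(3) bounds $[\tilde g]_r$. To bound $\Lambda_0-\hat\Lambda_0$, evaluate \eqref{eq:adjerr} at $t=0$ and use \eqref{eq:weak1} and Lemma~\ref{lem:weak}(2). No step depends on the direction of the sweep.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
For $L$ below a fixed constant, the zero output suffices. Otherwise choose $\delta\asymp1/L$ so that the solver uses at most $L$ queries. Each squared error is built from inner products covered by Proposition~\ref{prop:limit}. For the $W$ block, it is a double time integral of products of such inner products, which are uniformly bounded on $\mathcal E_n$. So each error converges in probability to its counterpart in $\cH$ or $\cH\otimes\cH$, and it remains to bound the latter.

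Lemma~\ref{lem:forward} bounds the errors in $h_T$ and $\nabla_vf$ by $C\delta^\alpha$. The starting error of the backward sweep is $e_*=(\phi'(u_T)-\phi'(\hat u_T))V$. By Lemma~\ref{lem:taylor}, $\norm{e_*}\le C\delta^{\alpha\omega_1}\le C\delta^\gamma$. Lemma~\ref{lem:backward} then bounds the error in $\nabla_Uf$ by $C\delta^\gamma$.

For $\nabla_Wf$, put $\Xi=\Lambda-\Pi\hat\Lambda$ and $\Phi=\phi(u)-\phi(p)$. Since $\cB\Xi$ differs from $\zeta-z$ by $O(\delta^{2r+2})$, we have $[\Xi]_0\le C\tilde\eta$ and $[\Xi]_r\le C\delta^\gamma$. The error equals
\begin{align*}
\int_0^T\Xi_t\otimes\phi(u_t)\,dt+\int_0^T\Lambda_t\otimes\Phi_t\,dt-\int_0^T\Xi_t\otimes\Phi_t\,dt .
\end{align*}
The first two terms are $O(\delta^\gamma)$ by Lemma~\ref{lem:weak}(1), because $\phi(u)$ and $\Lambda$ are $C^r$. The third is $O(\tilde\eta\eta)=O(\delta^\gamma)$. \hfill$\square$

\section{Lower Bounds for Arbitrary Solvers}\label{app:lower}
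\subsection{Proof of Proposition~\ref{prop:delta}}
Since $\Delta_L$ is nonincreasing, we may assume that $L$ is large. Take $\delta=T/L$ and $\eta=\delta^{r+3/2}$. Given $H$, add to it the $(r+2)L$ polynomial coefficients of $\Pi u$. This can only decrease $\norm{F-\E[F\mid H]}$, and now $\dim H\le(r+3)L$.

Let $m_t$ be the orthogonal projection of $u_t$ onto $H$, and let $e_t=u_t-m_t$. The process $e$ is independent of $H$, and $\norm{e_t}\le\norm{u_t-(\Pi u)_t}\le C\eta$. By Lemma~\ref{lem:taylor},
\begin{align*}
F=\int_0^T\phi(m_t)\,dt+\int_0^T\phi'(m_t)e_t\,dt+O(\eta^{1+\omega_1})\quad\text{in }\cH .
\end{align*}
The first term is $H$-measurable, and the second has conditional mean zero. By independence, the norm of the second term equals that of the tensor $\int\phi'(m_t)\otimes e_t\,dt$. Replacing $\phi'(m_t)$ by $\phi'(u_t)$ changes this tensor by $O(\eta^{1+\omega_1})$, again by Lemma~\ref{lem:taylor}. The tensor $\int\phi'(u_t)\otimes m_t\,dt$ has rank at most $\dim H$. Hence
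\begin{align*}
\norm{F-\E[F\mid H]}\ge\tau_{(r+3)L}\Big(\int_0^T\phi'(u_t)\otimes u_t\,dt\Big)-C\eta^{1+\omega_1}.
\end{align*}
The first term is at least $cL^{-\alpha}$ by Proposition~\ref{prop:order} and Lemma~\ref{lem:order}. The second is $o(L^{-\alpha})$ by \eqref{eq:remainder}. \hfill$\square$

\subsection{The Noise Hidden from a Solver}
Fix a solver with a bounded number of queries, and let $\cF,P,Q,B,G$ be as in Lemma~\ref{lem:conditioning}. We run the Euler program after the solver has finished.

\begin{lemma}\label{lem:hidden}
Let $y_1,\dots,y_K$ have norms $\norm{y_k}_n$ that are bounded in probability. Suppose that $y_k$ is determined by $\cF$ and $Ay_1,\dots,Ay_{k-1}$. Then there are independent standard Gaussian vectors $\xi_1,\dots,\xi_K\in\R^n$, independent of $\cF$, and random scalars $a_{kj}$, such that
\begin{align*}
Ay_k=By_k+\sum_ja_{kj}\xi_j+\op,\qquad \sum_ja_{kj}a_{lj}=\inn{P^\perp y_k}{P^\perp y_l}_n .
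\end{align*}
The same holds with $(A^\top,B^\top,Q)$ in place of $(A,B,P)$.
\end{lemma}
\begin{proof}
Apply the Gram--Schmidt procedure for $\inn\cdot\cdot_n$ to write $P^\perp y_k=\sum_{j\le k}a_{kj}b_j$, choosing a new orthogonal unit vector $b_k$ whenever the procedure degenerates. Let $\xi_j=Gb_j$. By induction, $b_k$ is determined by $\cF$ and $\xi_1,\dots,\xi_{k-1}$. Since $b_k$ is orthogonal to its predecessors, $\xi_k$ is standard Gaussian given these data. Finally, $Ay_k=By_k+\sum_ja_{kj}Q^\perp\xi_j$, and $\E[\norm{Q\xi_j}_n^2\mid\cF]=\rank(Q)/n\to0$.
\end{proof}

Now let the solver have $L$ queries, and fix $K$. Put $Y^k=\kappa\sum_{j<k}\phi(h^j)$, so that $h^k=h_0+AY^k$. Let $S$ be the covariance matrix of $\mathbf u=(u^0,\dots,u^K)$, and define the compact set
\begin{align*}
\mathcal S=\{R:\ 0\preceq R\preceq S,\ \rank(S-R)\le L+1\}.
\end{align*}
For each $R\in\mathcal S$ there is a subspace $H_R\subset\cG$ of dimension at most $L+1$ such that $\mathbf u-\E[\mathbf u\mid H_R]$ has covariance $R$. To see this, take independent Gaussian vectors with entries in $\cG$ and covariances $S-R$ and $R$, and apply a unitary map of $\cG$ that sends their sum to $\mathbf u$. Then $H_R$ is the span of the image of the first vector. For polynomially bounded Borel $\Psi:\R^{K+2}\to\R$, set
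\begin{align*}
\Delta(R,\Psi)=\big\|\Psi(V,\mathbf u)-\E[\Psi(V,\mathbf u)\mid V,H_R]\big\| .
\end{align*}

\begin{lemma}\label{lem:observer}
Let $\tilde R_{kl}=\inn{P^\perp Y^k}{P^\perp Y^l}_n$. There are random matrices $R_n\in\mathcal S$ with $R_n-\tilde R\to0$ in probability and the following property. For every $\Psi$ as above, and every $\cF$-measurable subspace $\cV\subset\R^n$ of bounded dimension,
\begin{align*}
\dist\big(\Psi(v,h^0,\dots,h^K),\cV\big)\ge\Delta(R_n,\Psi)-\op,
\end{align*}
where the distance is taken in $\norm\cdot_n$.
\end{lemma}
\begin{proof}
\emph{Step 1: covariances.} The matrix with entries $s_0^2+\inn{PY^k}{PY^l}_n$ is positive semidefinite and has rank at most $L+1$. Its sum with $\tilde R\succeq0$ converges to $S$ by Theorem~\ref{thm:master}. By compactness, the distance from $\tilde R$ to $\mathcal S$ tends to zero. Let $R_n$ be a measurably chosen nearest point.

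Replacing $\Psi$ by $\Psi'$ changes each side of the claim by at most $\norm{(\Psi-\Psi')(V,\mathbf u)}+\op$. We may therefore assume that $\Psi$ is bounded and Lipschitz. We may also enlarge $\cV$ to contain $h_0$ and the range of $B$. Lemma~\ref{lem:hidden} gives
\begin{align}\label{eq:split}
h^k=m^k+\sum_j\Gamma_{kj}\xi_j+\op,\qquad m^k=h_0+BY^k\in\cV,\qquad \Gamma\Gamma^\top=\tilde R .
\end{align}
Both $\norm{m^k}_n$ and $\Gamma$ are bounded on $\mathcal E_n$. For a neuron $i$, write $\mathbf m_i=(m_i^k)_k$ and $\boldsymbol\xi_i=((\xi_j)_i)_j$.

\emph{Step 2: a uniform law of large numbers.} The parameters $m$ and $\Gamma$ depend on the $\xi_j$, so we need an estimate that is uniform in them. Condition on $\cF$, and first treat $m\in\cV^{K+1}$, $\Gamma$ and a vector $w\in\cV$ as fixed points of a bounded set. The variables $X_i=\Psi(v_i,\mathbf m_i+\Gamma\boldsymbol\xi_i)$ are then independent and bounded. So $\norm{X-w}_n^2$ has variance $O(1/n)$, and its mean is at least
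\begin{align*}
\frac1n\sum_i\psi_{\Gamma\Gamma^\top}(v_i,\mathbf m_i),\qquad\text{where}\quad \psi_R(b,\mathbf a)=\Var\Psi\big(b,\mathbf a+\cN(0,R)\big).
\end{align*}
Both $\norm{X-w}_n^2$ and its mean are Lipschitz in $(m,\Gamma,w)$, with constants that are bounded in probability. These parameters range over a bounded set of bounded dimension. Chebyshev's inequality on a finite net therefore shows that the deviation from the mean is $\op$ uniformly in the parameters.

We may now insert the random $m,\Gamma$ of \eqref{eq:split}, and take for $w$ the point of $\cV$ nearest to $X$. With $\mu_n$ the empirical law of the pairs $(v_i,\mathbf m_i)$, we get
\begin{align}\label{eq:ulln}
\dist\big(\Psi(v,h^0,\dots,h^K),\cV\big)^2\ge\int\psi_{\tilde R}\,d\mu_n-\op .
\end{align}

\emph{Step 3: the known part is Gaussian.} Apply the same net argument to the empirical characteristic function of $(v_i,\mathbf m_i+\Gamma\boldsymbol\xi_i)$ at a fixed frequency $(\vartheta_0,\vartheta)$. By \eqref{eq:split}, its limit is also given by Theorem~\ref{thm:master}. Comparing the two expressions,
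\begin{align*}
\hat\mu_n(\vartheta_0,\vartheta)\,e^{-\vartheta^\top\tilde R\vartheta/2}=e^{-(\vartheta_0^2+\vartheta^\top S\vartheta)/2}+\op .
\end{align*}
Thus the characteristic functions of $\mu_n$ and of $\mu_n'=\cN(0,1)\otimes\cN(0,S-R_n)$ differ by $\op$ at each frequency. Both measures have bounded second moments on $\mathcal E_n$. By L\'evy's continuity theorem, applied along subsequences, their bounded-Lipschitz distance is $\op$.

The functions $\psi_R$ are bounded and Lipschitz uniformly in $R$, and they depend continuously on $R$ in the supremum norm. So the integral in \eqref{eq:ulln} equals $\int\psi_{R_n}d\mu_n'+\op=\Delta(R_n,\Psi)^2+\op$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:reduction}}
In each part we let $n\to\infty$ with $K$ fixed, and then let $K\to\infty$ using Lemma~\ref{lem:euler}.

\subsubsection*{Terminal state}
Let $\sigma_n^2=(R_n)_{KK}$. Apply Lemma~\ref{lem:observer} with $\Psi(b,\mathbf a)=\kappa\sum_{k<K}\phi(a_k)$ and with $\cV$ the range of $P$. The distance in that lemma is then $\norm{P^\perp Y^K}_n=\sigma_n+\op$. Also $\norm{\Psi(V,\mathbf u)-F}\le C/K$, and $V$ is independent of $\cG$. Hence
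\begin{align}\label{eq:sigma}
\sigma_n\ge\Delta_{L+1}-C/K-\op .
\end{align}
Apply the lemma again, with $\Psi(b,\mathbf a)=a_K$ and with $\cV$ spanned by $\hat y$. It gives $\norm{\hat y-h^K}_n\ge\sigma_n-\op$, which proves the first part.

\subsubsection*{Terminal adjoint for $r=1$}
Taking $\Psi(b,\mathbf a)=b\,\phi'(a_K)$ gives
\begin{align*}
\norm{\hat y-\lambda^K}_n\ge\Upsilon(\sigma_n)-\op,\qquad \Upsilon(\sigma)=\norm{\phi'(u^K)-\E[\phi'(u^K)\mid H]},
\end{align*}
where $H\subset\cG$ is any subspace with $\Var(u^K\mid H)=\sigma^2$. Two copies of $u^K$ that are independent given $H$ have correlation $1-\sigma^2/\norm{u^K}^2$. Therefore
\begin{align*}
\E\Var(\one_{u^K>0}\mid H)=\frac1{2\pi}\arccos\Big(1-\frac{\sigma^2}{\norm{u^K}^2}\Big)\ge c\sigma .
\end{align*}
Since $\phi'=J\one_{(0,\infty)}+\ell$, it follows that $\Upsilon(\sigma)\ge c\sigma^{1/2}-C\sigma$. Enlarging $H$ shows that $\Upsilon$ is nondecreasing, and we have $\sigma\le\norm{u^K}\le C$. So $\Upsilon(\sigma)\ge c\sigma^{1/2}$ for all admissible $\sigma$. Now use \eqref{eq:sigma}.

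\subsubsection*{Initial adjoint}
After the solver finishes, reveal to it the $K$ forward products in \eqref{eq:euler}, and update $\cF$, $P$ and $B$. The rank of $Q$ is still at most $L$. The vectors $\lambda^K$ and $\chi^k=\phi'(h^{k-1})$ are now $\cF$-measurable, and the $\chi^k$ have bounded entries. Apply Lemma~\ref{lem:hidden} to $A^\top$ and $\lambda^K,\dots,\lambda^1$. Summing the backward recursion in \eqref{eq:euler} gives
\begin{align*}
\lambda^0-\hat y=w+\kappa\sum_{k,j}a_{kj}\,\chi^k\odot\xi_j+\op .
\end{align*}
Here $w$ lies in the span of $\hat y$, $\lambda^K$ and the spaces $\chi^k\odot\mathrm{range}(B^\top)$. This span is $\cF$-measurable and has bounded dimension, so the projection of each $\chi^k\odot\xi_j$ onto it is $\op$. Moreover,
\begin{align*}
\inn{\chi^k\odot\xi_j}{\chi^l\odot\xi_{j'}}_n=\one_{j=j'}\inn{\chi^k}{\chi^l}_n+\op .
\end{align*}
Consequently,
\begin{align*}
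\norm{\lambda^0-\hat y}_n^2&\ge\kappa^2\sum_{k,l}\inn{Q^\perp\lambda^k}{Q^\perp\lambda^l}_n\inn{\chi^k}{\chi^l}_n-\op\\
&=\Big\|\kappa\sum_kQ^\perp\lambda^k\otimes\chi^k\Big\|^2-\op\ \ge\ \tau_L\Big(\kappa\sum_k\lambda^k\otimes\chi^k\Big)^2-\op,
\end{align*}
where tensors are normed using $\inn\cdot\cdot_n$. The singular values of the last tensor are continuous functions of the Gram matrices of $(\lambda^k)$ and $(\chi^k)$. By Theorem~\ref{thm:master}, they converge to those of $\kappa\sum_k\Lambda^k\otimes\phi'(u^{k-1})$. As $K\to\infty$, this tensor converges to $\int_0^T\Lambda_t\otimes\phi'(u_t)\,dt$ by Lemmas~\ref{lem:taylor} and~\ref{lem:euler}. Since $\tau_L$ is $1$-Lipschitz, the third part follows. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}
The bound for the state follows from Propositions~\ref{prop:delta} and~\ref{prop:reduction}(1).

For the gradient, project the $U$ block of $\widehat{\nabla f}$ orthogonally onto the matrices of the form $\sigma_uyx^\top/\sqrt{dn}$. By \eqref{eq:gradient}, this produces a vector $\tilde\lambda$, without further queries, such that
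\begin{align*}
s_0\norm{\tilde\lambda-\lambda_0}_n\le\norm{\widehat{\nabla f}-\nabla_\theta f}_2 .
\end{align*}
Proposition~\ref{prop:reduction}(3), Proposition~\ref{prop:order} and Lemma~\ref{lem:order} give $\norm{\tilde\lambda-\lambda_0}_n\ge cL^{-(2r+1/2)}-\op$. This settles the case $r\ge2$.

Let $r=1$. We may assume that $L$ is large, since a solver is allowed to use fewer than $L$ queries. We turn $\tilde\lambda$ into an estimate of $\lambda_T$. Run the forward sweep with $\delta=T/L$. Then run the adjoint sweep from left to right, starting from a vector $y$ at time $0$, and denote its value at time $T$ by $\mathsf Sy$. The map $\mathsf S$ is linear, with operator norm at most $C$ on $\mathcal E_n$.

The vector $\mathsf S\lambda^0$ is a program vector. Letting $K\to\infty$ and applying Lemma~\ref{lem:backward} with $e_*=0$, we obtain
\begin{align*}
\norm{\mathsf S\lambda_0-\lambda_T}_n\le CL^{-15/8}+\op .
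\end{align*}
On the other hand, $\mathsf S\tilde\lambda$ is the output of a solver with at most $CL$ queries. By Propositions~\ref{prop:delta} and~\ref{prop:reduction}(2),
\begin{align*}
cL^{-7/4}-\op\le\norm{\mathsf S\tilde\lambda-\lambda_T}_n\le C\norm{\tilde\lambda-\lambda_0}_n+CL^{-15/8}+\op .
\end{align*}
Since $15/8>7/4$, the claim follows. \hfill$\square$

\section{Related Works}
The accuracy of Neural ODE gradients has mostly been studied one scheme at a time. \citet{gholami2019} showed that discrete and continuous adjoints can disagree. \citet{sander2022} bounded the error of adjoint methods for residual networks, and \citet{xu2023} corrected automatic differentiation for higher-order schemes. More recently, \citet{yan2026} proved first-order gradient estimates for Neural ODEs on large graphs, and \citet{feischl2026} applied optimal adaptive time stepping to Neural ODEs. The closest work is \citet{gao2025global}. We take from it the model, the requirement of uniformity in the width, and the passage to the wide limit through Euler discretizations.

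Optimal solvers are a classical subject of information-based complexity. \citet{kacewicz1984} showed that integrals of the vector field can raise the attainable order, and \citet{heinrich2013} treated randomized algorithms in Banach spaces. These results are worst-case over smoothness classes. For a single stochastic differential equation, lower bounds through conditional variances go back to \citet{clark1980}, and sharp rates for discontinuous drift are due to \citet{muller2023}. Proposition~\ref{prop:delta} is in this spirit, although our equation has no driving noise and its roughness arises from the width. Superconvergence of Galerkin methods is classical for smooth problems \citep{hulme1972,sloan1976}. What we add is its exact order for a Gaussian population of neurons crossing a kink.

Lower bounds on matrix--vector products are known for eigenvector computation \citep{simchowitz2018}, regression \citep{braverman2020}, Gaussian sampling \citep{chewi2023} and linear systems \citep{derezinski2026}. Several of them use the fact that the unqueried part of a random matrix remains random. That idea, in the form given by \citet{bolthausen2014} and \citet{bayati2011}, underlies Lemma~\ref{lem:hidden}. Lemma~\ref{lem:observer} carries it through the nonlinear dynamics without restricting the solver.

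The Gaussian description of wide random networks originates with \citet{sompolinsky1988}, and we rely on the rigorous version of \citet{yang2020}. For stationary recurrent networks, \citet{yadav2026} relate the smoothness of the activation to the predictability of one neuron from its own past, and note that ReLU produces an algebraic tail in the power spectrum. Proposition~\ref{prop:order} is a two-sided statement of this kind for the nonstationary forward and adjoint processes.

\end{document}
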